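# How Much Product Attribute Noise Can a PAC Learner Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns PAC learning over $\{0,1\}^n$ when each attribute is flipped independently at its own unknown rate. Goldman and Sloan showed that monomials can be learned when the rates are equal. They also showed that accuracy $\epsilon$ is unattainable when the rates range freely up to $2\epsilon$. We move both boundaries. Monomials remain learnable when the rates differ by about $\min\{\epsilon,\sqrt{\epsilon/n}\}$, and this is optimal up to a factor $n^{o(1)}$ for every $\epsilon\le n^{-1/5}$. For fixed $\epsilon\le 1/20$, rates of $n^{-3/7+o(1)}$ already defeat every learner, so no constant rate is tolerable. For fixed small $\epsilon$ and $\delta$, we also show that the largest rate tolerable with polynomially many examples is $\Theta(\log n/n)$, both for monomials and for $k$-DNF.

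## 1 Introduction

A learner that infers a classification rule from examples often receives attribute values that were measured imperfectly. Different attributes come from different instruments, and the learner seldom knows how reliable each one is. It is therefore natural to ask how unequal the unknown error rates may be before learning breaks down.

Goldman and Sloan [5] treated the two ends of this question. Their positive theorem learns monomials when all attributes share one unknown rate below $1/2$. Their negative theorem says that if the rates are arbitrary numbers in $[0,\nu]$, then accuracy $\epsilon$ requires $\nu<2\epsilon$. These results leave open whether a small constant rate, say $\nu=\epsilon/100$, can be tolerated.

We show that it cannot, and we locate the boundary for a wide range of $\epsilon$. Theorem 1 extends learnability from equal to unequal rates, at any overall noise level below $1/2$. Theorem 2 shows that the exponential dependence of its sample size on $n\nu$ is necessary. Theorem 3 replaces the bound $2\epsilon$ by one that decreases polynomially in $n$, and that matches Theorem 1 up to $n^{o(1)}$ when $\epsilon\le n^{-1/5}$.

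Our results concern information rather than running time. For equal rates, the algorithm of [5] remains the efficient one.

## 2 The Learning Model

We use Valiant's model [10]. The learner sees examples drawn from an unknown distribution $D$ on $\{0,1\}^n$, $n\ge2$, and labeled by an unknown target $c$. It *learns to accuracy $\epsilon$ with confidence $1-\delta$* if, with probability at least $1-\delta$, its hypothesis $h$ satisfies $D(h\triangle c)\le\epsilon$. The hypothesis may be any Boolean function, and its error is measured on noise-free instances.

We identify a concept with its set of positive instances, and an instance with its set of ones. For $S\subseteq[n]$, let $c_S$ be the monomial that accepts $x$ exactly when $x\cap S=\emptyset$. Let $D^+$ and $D^-$ be the unnormalized restrictions of $D$ to the positive and negative instances.

Measures may be signed. Inequalities between measures are pointwise, and $\|\cdot\|$ is the $\ell_1$ norm.

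## 3 Models of Attribute Noise

Under *product attribute noise*, bit $i$ of each example is flipped independently with an unknown probability $\nu_i<1/2$, and labels are untouched. As in [5], the oracle $\mathrm{PRA}_\nu$ may use any rates $\nu_i\le\nu$. Let $E_{PRA}(n,\epsilon)$ be the supremum of the $\nu$ for which monomials can be learned from $\mathrm{PRA}_\nu$ to accuracy $\epsilon$, for every $\delta>0$, with no limit on sample size or time.

Put $b_i=1-2\nu_i$. The *spread* of the rates is
$$1-\frac{\min_i b_i}{\max_i b_i}.$$
Uniform noise has spread $0$, and $\mathrm{PRA}_\nu$ has spread at most $2\nu$.

For a real vector $r$, define
$$\pi_r(x)=\prod_{i\in x}r_i\prod_{i\notin x}(1-r_i),$$
and let $T_r$ be convolution with $\pi_r$ under bitwise exclusive-or. A scalar $r$ stands for a constant vector, and $r1_S$ is $r$ with its entries outside $S$ set to zero. These operators commute and preserve total mass. Composing them multiplies the numbers $1-2r_i$. In particular,
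$$T_a^{-1}\pi_r=\pi_{(r-a)/(1-2a)}.$$

A *problem* $\alpha$ consists of a target $c_\alpha$, a distribution $D_\alpha$ and a rate vector $\nu^\alpha$. The learner observes the measures $R^\pm_\alpha=T_{\nu^\alpha}D^\pm_\alpha$.

## 4 Review of Earlier Work

Shackelford and Volper [8] learn $k$-DNF under uniform noise of known rate. Decatur and Gennaro [4] handle unequal rates that are known. Both correct their statistics by inverting the noise, as we do. Bshouty, Jackson and Tamon [1] study attribute noise under the uniform distribution.

For unknown unequal rates and arbitrary distributions, the best impossibility bound we know is still $E_{PRA}\le2\epsilon$, from Theorem 2 of [5]. The closest later work is that of Cheraghchi, Grigorescu, Juba, Wimmer and Xie [2], who allow the learner to output a list of hypotheses. Their lower bound for conjunctions is stated for rates above $8\epsilon$. In the other direction, $\mathrm{PRA}_\nu$ is a special case of malicious noise of rate $n\nu$. The results of Kearns and Li [7] therefore give $E_{PRA}=\Omega(\epsilon/n)$. Table 1 compares these bounds with ours.

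| Noise rate | Earlier | This paper |
|---|---|---|
| Tolerable for monomials | $\Omega(\epsilon/n)$ [7] | $\Omega(\min\{\sqrt{\epsilon/n},\ \epsilon/\log n\})$ |
| Not tolerable for monomials or $k$-DNF | $2\epsilon$ [5] | $n^{o(1)}\max\{\sqrt{\epsilon/n},\ (\epsilon^2/n)^{3/7}\}$ |
| Limit for polynomial samples, both classes, fixed $\epsilon$ | between $\Omega(1/n)$ and $2\epsilon$ | $\Theta(\log n/n)$ |

*Table 1: Product attribute noise with unknown rates, for $\epsilon\le1/20$.*

Several of our tools are borrowed. The algorithm follows the minimum-distance idea of Yatracos [11], and its analysis uses the standard leave-one-out argument. The negative results use the method of induced distributions [7]. As in [5, 2], they move randomness between the oracle and the distribution. Lemma 3 uses moment matching, which also underlies the lower bounds for population recovery [3]. Lemma 4 is built from random formulas of the kind introduced by Talagrand [9].

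## 5 Learning Monomials Under Unequal Rates

With unequal rates the target cannot be identified, so we look for one hypothesis that suits every explanation of the data. Roughly, it accepts an instance if some candidate target accepts it and fewer than $w$ candidate literals are false on it. We will see that positive instances rarely falsify $w$ candidate literals. We will also see that the weight of wrongly accepted negative instances is at most of order $w$ times the spread.

**Lemma 1 (Hoeffding [6]).** *The average of $m$ independent random variables with values in $[-\Gamma,\Gamma]$ differs from its mean by more than $\tau$ with probability at most $2e^{-m\tau^2/(2\Gamma^2)}$.*

**Theorem 1.** *Let $0<\epsilon,\delta<1$, and put*
$$w=\lceil\sqrt{\epsilon n}+2\log_2n\rceil,\qquad\gamma=\frac{\epsilon}{200w}.$$
*Given an upper bound $\nu<1/2$ on the rates, Algorithm B learns monomials to accuracy $\epsilon$ with confidence $1-\delta$ under any product noise of spread at most $\gamma$. It uses $O\big((n\Gamma/\epsilon)^7\ln(2/\delta)\big)$ examples, where $\Gamma=(1-2\nu)^{-n}$.*

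*In particular $E_{PRA}(n,\epsilon)\ge\epsilon/(400w)$. For $\nu$ up to this value, $\mathrm{poly}(n/\epsilon)\,e^{O(n\nu)}\ln(2/\delta)$ examples from $\mathrm{PRA}_\nu$ suffice.*

**Proof:** Put $M=\lceil4\Gamma/\epsilon\rceil$ and $\tau=\epsilon\gamma/(12n^2M\Gamma)$. A *test set* is a set of the form
$$\big(c_0\setminus(c_1\cup\dots\cup c_j)\big)\cap\{x:\text{the number of literals of }V\text{ false on }x\text{ lies in }I\}.$$
Here $0\le j\le M$, the $c_i$ are monomials (possibly empty conjunctions), $V$ is a set of literals, and $I\subseteq\{0,\dots,2n\}$. The family $\mathcal B$ of test sets satisfies $\ln|\mathcal B|=O(Mn)$.

> 1. Draw $m=\lceil2\Gamma^2\tau^{-2}\ln(2^{n+2}|\mathcal B|/\delta)\rceil$ examples. Let $\hat R^+$ and $\hat R^-$ be the empirical measures of the positive and negative ones, each example having weight $1/m$.
> 2. Call a problem $\alpha$ *plausible* if its target is a monomial, its rates are at most $\nu$, its spread is at most $\gamma$, and
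> $$|(T_r^{-1}(R_\alpha^\pm-\hat R^\pm))(B)|\le\tau\quad\text{for all }B\in\mathcal B,\ r\in[0,\nu]^n.$$
> 3. Output a Boolean function whose worst error over the plausible problems is least.

*Figure 1: Algorithm B.*

Since $w=O(n)$, the sample size is as claimed.

On one bit, $T_r^{-1}$ has entries $\frac12(1\pm\frac1{1-2r_i})$. Hence $(T_r^{-1}\hat R^\pm)(B)$ is an average of variables in $[-\Gamma,\Gamma]$. Also, the deviation in step 2 is affine in each $1/(1-2r_i)$, so its absolute value is largest at some $r\in\{0,\nu\}^n$. By Lemma 1 and a union bound, the true problem is plausible with probability at least $1-\delta$.

It remains to show that some function has error at most $\epsilon$ on all plausible problems. Any two plausible problems $\alpha,\beta$ satisfy
$$|(T_r^{-1}R^\pm_\alpha)(B)-(T_r^{-1}R^\pm_\beta)(B)|\le2\tau.\tag1$$
If some plausible problem gives one label probability at most $\epsilon/2$, then by (1) a constant function works. So assume that in all of them both labels have probability above $\epsilon/2$.

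*Plausible problems have similar rates.* For a literal $\ell$ on variable $i$, consider the bias
$$R^+_\alpha(\ell\text{ true})-R_\alpha^+(\ell\text{ false}).$$
It is at most $b_i^\alpha\|D_\alpha^+\|$, with equality if $\ell$ occurs in $c_\alpha$. By (1), it varies by at most $4\tau$ among plausible problems.

If $\ell$ occurred in one plausible target and $\bar\ell$ in another, the two biases would differ by at least $\epsilon/\Gamma>4\tau$. So after complementing some variables, every plausible target $c_\alpha$ equals $c_{S_\alpha}$ for a nonempty set $S_\alpha$.

For $i\in S_\beta$, the same comparison gives $b_i^\beta\|D_\beta^+\|\le b_i^\alpha\|D_\beta^+\|+6\tau$, and so $b_i^\beta\le(1+\gamma)b_i^\alpha$. The bound on the spread then gives, for every $j$,
$$b_j^\beta\le\frac{1+\gamma}{(1-\gamma)^2}\,b_j^\alpha\le(1+4\gamma)b_j^\alpha.$$
The same holds with $\alpha$ and $\beta$ exchanged. Define $t$ by $1-2t_i=b_i^\alpha/b_i^\beta$, and put $\theta=2\min\{\gamma,\nu\}$. Then
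$$1-t_i\ge\max\{\tfrac12,1-2\nu\},\qquad\frac{|t_i|}{1-t_i}=\frac{|b_i^\alpha-b_i^\beta|}{b_i^\alpha+b_i^\beta}\le\theta,\qquad e^{n\theta}\le\Gamma.$$

*Two consequences of (1).* Let $r$ equal $\nu^\beta$ on a set $S$ and $\nu^\alpha$ elsewhere. Then $T_r^{-1}R_\alpha^\pm=T_{t1_S}D_\alpha^\pm$. On the other hand, $T_r^{-1}R^\pm_\beta$ is obtained from $D^\pm_\beta$ by acting only on bits outside $S$.

First take $S=\{i\}$ with $i\in S_\beta$. Then $T_r^{-1}R^+_\beta$ vanishes on instances containing $i$. So if all members of a test set $B$ contain $i$,
$$D^+_\alpha(B)\le\theta\,D_\alpha^+(\{x\setminus\{i\}:x\in B\})+4\tau.\tag2$$

Next take $S=S_\beta$. Then $T_r^{-1}R_\beta^-$ vanishes on $c_\beta$. For $x\in c_\beta$ we have
$$(T_{t1_S}D^-_\alpha)(x)=\prod_{i\in S}(1-t_i)\sum_{v\subseteq S}D_\alpha^-(x\cup v)\prod_{i\in v}\frac{t_i}{1-t_i}.$$
The leading product is at least $1/\Gamma$. So every test set $B\subseteq c_\beta$ satisfies
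$$D_\alpha^-(B)\le\sum_{x\in B}\ \sum_{\emptyset\ne v\subseteq S_\beta}\theta^{|v|}D^-_\alpha(x\cup v)+2\Gamma\tau.\tag3$$

*A hypothesis that is good on average.* Fix a finitely supported prior on plausible problems, and draw $\alpha=\beta_0,\beta_1,\dots,\beta_M$ from it independently. Put
$$V=\bigcup_{j=1}^MS_{\beta_j},\qquad h=\Big(\bigcup_{j=1}^Mc_{\beta_j}\Big)\cap\{x:|x\cap V|<w\}.$$
There are three ways for $h$ to err on $\alpha$.

(i) *A positive instance lies in none of $c_{\beta_1},\dots,c_{\beta_M}$.* The test sets $B_j=c_{\beta_j}\setminus\bigcup_{l\ne j}c_{\beta_l}$, for $0\le j\le M$, are disjoint. An example passes through the noise unchanged with probability at least $1/\Gamma$, so $D^+_\beta\le\Gamma R_\beta^+$. Hence
$$\sum_{j=0}^MD^+_{\beta_j}(B_j)\le\Gamma\sum_{j=0}^M(\hat R^+(B_j)+\tau)\le\Gamma+(M+1)\Gamma\tau.$$
By symmetry, the expected error of this kind is at most $\Gamma/M+\Gamma\tau$.

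(ii) *A positive instance has $|x\cap V|\ge w$.* Let $f_l=D^+_\alpha(|x\cap V|=l)$. Apply (2) to $\{x:i\in x,\ |x\cap V|=l\}$ and sum over $i\in V$. This gives $lf_l\le n\theta f_{l-1}+4n\tau$. By induction,
$$f_l\le\frac{(n\theta)^l}{l!}+4n\tau\sum_{j<l}\frac{(n\theta)^j}{j!}\le\frac{(n\theta)^l}{l!}+4n\Gamma\tau.$$

We also have $\epsilon n/w^2\le2\epsilon^{1/w}$. Indeed, if $\epsilon\ge n^{-2}$, the left side is at most $1$ and the right side is at least $1$. Otherwise $\epsilon n\le\epsilon^{1/2}\le\epsilon^{1/w}$. Since $n\theta\le\epsilon n/(100w)\le w/2$ and $w\ge2$,
$$\sum_{l\ge w}f_l\le2\Big(\frac{e\,\epsilon n}{100w^2}\Big)^w+4n^2\Gamma\tau\le\frac\epsilon{100}+4n^2\Gamma\tau.$$

(iii) *A negative instance lies in $h$.* Partition $h$ into $M$ test sets according to the first $c_{\beta_j}$ that accepts the instance, and apply (3) to each. Suppose that $y$ appears on the right side as $x\cup v$ with $|v|=l$. Then $v\subseteq y\cap V$ and $|y\cap V|\le w+l-1$. So $y$ appears in this way at most $\binom{w+l-1}{l}\le w^l$ times. Therefore
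$$D_\alpha^-(h)\le\sum_{l\ge1}(w\theta)^l+2M\Gamma\tau\le\frac\epsilon{50}+2M\Gamma\tau.$$

The three bounds sum to less than $\epsilon/2$. Thus for every such prior, some function has average error at most $\epsilon/2$. There are finitely many Boolean functions, so the minimax theorem gives a distribution on them whose expected error is at most $\epsilon/2$ on every plausible problem. The majority vote of this distribution has error at most $\epsilon$ on every plausible problem. $\square$

**Remark:** For fixed $k$ and $\epsilon$ and large $n$, the same method learns $k$-CNF from polynomially many examples of $\mathrm{PRA}_\nu$ with $\nu=(\ln n)/(5n)$. By exchanging the labels, it also learns $k$-DNF.

To see this, replace monomials by $k$-CNF formulas in Figure 1 and in the test sets, and drop the condition on the spread. Now $\ln|\mathcal B|=O(Mn^k)$. In the analysis take $h=\bigcup_{j=1}^Mc_{\beta_j}$. Part (i) is unchanged. A falsified clause stays false unless one of its bits flips, so
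$$D_\alpha^-(c_\beta)\le\Gamma(R_\beta^-(c_\beta)+2\tau)\le\Gamma(k\nu+2\tau).$$
Since $\Gamma=O(n^{2/5})$, the average error is at most $\epsilon/4+\Gamma\tau+M\Gamma(k\nu+2\tau)=\epsilon/4+o(1)$. The minimax step finishes the proof as before.

## 6 Limits on Product Attribute Noise

The results of this section are stated for monomials. Complements of monomials are 1-DNF formulas, so the results also hold for $k$-DNF for every $k\ge1$.

### 6.1 The number of examples

**Theorem 2.** *Let $0<\nu<1/2$ and $\epsilon+\delta\le1/5$. If an algorithm learns monomials from $m\ge1$ examples of $\mathrm{PRA}_\nu$, then $m\ge e^{n\nu/4}/15$.*

**Proof:** For each nonempty $S$, consider the problem with target $c_S$, rates $\nu1_S$, and
$$D^+=\tfrac12\pi_{\nu1_{S^c}},\qquad D^-=\tfrac12T_{\nu1_{S^c}}\,\pi_{\nu/2}(\,\cdot\mid x\cap S\ne\emptyset).$$
Put $\xi_S=(1-\nu/2)^{|S|}$. An observed example is within variation distance $\xi_S/2$ of one from the fixed source $R^+=\frac12\pi_\nu$, $R^-=\frac12T_\nu\pi_{\nu/2}$.

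Run the algorithm on this fixed source, and let $\bar h(x)$ be the probability that its output accepts $x$. Its expected error on the problem for $S$ is at most $1/5+m\xi_S/2$. Counting only positive instances gives
$$\sum_x\pi_{\nu1_{S^c}}(x)(1-\bar h(x))\le\tfrac25+m\xi_S.$$
This also holds trivially for $S=\emptyset$. Averaging over a uniformly random $S$, we get
$$\sum_x\pi_{\nu/2}(x)(1-\bar h(x))\le\tfrac25+m(1-\nu/4)^n.$$
Counting the negative instances for $S=[n]$ gives
$$\sum_x\pi_{\nu/2}(x)\bar h(x)\le\tfrac25+(m+1)\xi_{[n]}.$$
Adding the last two inequalities yields $1\le\frac45+3me^{-n\nu/4}$. $\square$

**Corollary 1.** *Fix $k$, $\epsilon$ and $\delta$ with $\epsilon+\delta\le1/5$. For both monomials and $k$-DNF, polynomially many examples from $\mathrm{PRA}_\nu$ suffice when $\nu\le(\ln n)/(5n)$ and $n$ is large. They do not suffice when $\nu=\omega(\log n/n)$.*

### 6.2 Rates that defeat every learner

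**Theorem 3.** *For every $\eta>0$ there is a constant $C_\eta$ such that, for all $n\ge2$ and $\epsilon\le1/20$,*
$$E_{PRA}(n,\epsilon)\le C_\eta\,n^\eta\max\Big\{\Big(\frac\epsilon n\Big)^{1/2},\ \Big(\frac{\epsilon^2}n\Big)^{3/7}\Big\}.$$

Here the sample size is unlimited, so we need problems whose observed distributions agree exactly. The proof uses three lemmas. The first reduces the task to finding an overlap between two measures. The second builds a group of bits that can be set on or off almost at will, despite the noise. The third selects the on/off patterns.

Let $N$ be a signed measure of total mass one. For $q\in[0,\nu]^n$, let $Z(q)=\{i:q_i=0\}$. Call $q$ *admissible* for $N$ if $T_qN\ge0$ and $N$ vanishes on every instance disjoint from $Z(q)$. An admissible $q$ defines a problem:
$$c=c_{Z(q)},\qquad D^+=\tfrac12\pi_q,\qquad D^-=\tfrac12T_qN,\qquad\nu_i=\frac{\nu-q_i}{1-2q_i}\in[0,\nu].$$
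The labels are correct because $T_q$ leaves the bits in $Z(q)$ alone. The observed measures are $\frac12\pi_\nu$ and $\frac12T_\nu N$, whatever $q$ is.

**Lemma 2.** *Let $N$ be defined on $n_0$ bits. Let $q^\circ$ be admissible, and let $q$ be a random admissible vector with finitely many values. Suppose that a measure $A\ge0$ and a positive integer $\Lambda$ satisfy*
$$A\le T_{q^\circ}N,\qquad A\le\Lambda\,\mathbf E\pi_q,\qquad\|A\|>16\epsilon.$$
*Then $E_{PRA}(n,\epsilon)\le\nu$ for all $n\ge\Lambda n_0$.*

**Proof:** Take $\Lambda$ disjoint copies of the $n_0$ bits. Any remaining bits are held at zero without noise. Let $N'$ be the average over $j$ of the product measure with $N$ on copy $j$ and $\pi_0$ on the other copies. Any concatenation of vectors admissible for $N$ is admissible for $N'$.

On each copy independently, use $q^\circ$ with probability $1/2$, and otherwise a fresh draw of $q$. Put
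$$\bar P=\tfrac12(\pi_{q^\circ}+\mathbf E\pi_q),\qquad g=A/(2\bar P),$$
with $g=0$ where $\bar P=0$. Then $0\le g\le\Lambda$, and $g$ has mean $\|A\|/2$ under $\bar P$. Let $\bar g$ be the average of $g$ over the copies.

Averaged over the random problem, $2D^+$ equals $\bar P^{\otimes\Lambda}$, and $2D^-$ is at least $\bar g\bar P^{\otimes\Lambda}$. Under $\bar P^{\otimes\Lambda}$,
$$\mathbf E\bar g^2\le(\mathbf Eg)^2+\mathbf Eg^2/\Lambda\le\|A\|.$$
So every hypothesis has average error at least
$$\tfrac12\mathbf E\min\{1,\bar g\}\ge\tfrac12\mathbf E(\bar g-\bar g^2/4)\ge\|A\|/8>2\epsilon.$$
A learner's output has the same distribution on all these problems. If the learner succeeded with $\delta=\epsilon$, its expected error on each would be at most $2\epsilon$, a contradiction. $\square$

Fix an integer $L\ge2$. A *cell* consists of a left and a right block of $B$ bits each. Given $\rho>0$, put
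$$\lambda=B\rho,\qquad a=\frac{\rho}{16(4L)^L}.$$
Write $(r,r')$ for the vector equal to $r$ on the left block and $r'$ on the right. The *cuts* are the $2L$ vectors $(0,j\rho)$ and $(j\rho,0)$ with $1\le j\le L$. The *settings* are the cuts together with $(\rho,\rho)$ and $(a,a)$. Constants in asymptotic notation may depend on $L$.

**Lemma 3.** *Suppose that $\lambda$ is small enough in terms of $L$. Then there are distributions $F_0,F_1,H$ on the cell, signed measures $N_0,N_1$ of mass one, and a number $p=\Theta(\lambda^2)$, with the following properties.*

*(a) $N_1$ is nonnegative, it is supported on instances with a one in each block, and $T_aN_1=F_1$.*

*(b) $T_qN_0\ge0$ for every setting $q$, and $\|T_aN_0-F_0\|=O(\lambda^L)$.*

*(c) $F_0$ is the average of $\pi_q$ over the cuts. Some mixture of the $\pi_q$ over the settings is within $O(\lambda^L)$ of $(1-p)F_0+pF_1$.*

*(d) $F_1\ge\frac a4H$ and $F_0\ge\frac\lambda{4L}H$.*

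**Proof:** Define $F_0$ as in (c). Put $\rho'=\rho/(1-a)$ and $\kappa=(1-\rho')^B$, so that $1-\kappa=\Theta(\lambda)$. On one block let
$$G=\frac{\pi_\rho-\kappa\pi_0}{1-\kappa}.$$
This is a distribution, since $\kappa<(1-\rho)^B$. Let $F_1=G\otimes G$ and $N_1=T_a^{-1}F_1$.

(a) By the formula for $T_a^{-1}\pi_r$, the value of $T_a^{-1}G$ at $x$ is a positive constant times
$$\Big(\frac{\rho-a}{1-a-\rho}\Big)^{|x|}-\Big(\frac{-a}{1-a}\Big)^{|x|}.$$
This is zero at $x=\emptyset$ and positive elsewhere.

(b) For $q=(a,a)$ or $q=(\rho,\rho)$, the operator $T_qT_a^{-1}$ is ordinary noise, so $T_qT_a^{-1}F_0\ge0$. Now consider a cut, which by symmetry we take to be $q=(0,r)$. Pair the terms $\pi_{(0,r')}$ and $\pi_{(r',0)}$ of $F_0$. The image of their sum under $T_qT_a^{-1}$ is $\pi_{(s_0,s_1)}+\pi_{(s_2,s_3)}$, where
$$-2a\le s_0\le0,\qquad0\le s_1\le2L\rho,\qquad\rho/2\le s_2,s_3\le L\rho.$$

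Take an instance with $i$ ones on the left and $j$ on the right. The first term is nonnegative if $i=0$, and its absolute value is at most $2(2a)^i(2L\rho)^j$. The second term is at least $\frac12(\rho/2)^{i+j}$. When $i\ge1$ and $j\le L$, the ratio of these bounds is at most $16(a/\rho)(4L)^L=1$. So the sum can be negative only when $j>L$, and its negative part has mass at most $(1+4a)^B(2L\lambda)^{L+1}$.

Let $X$ be the sum, over all cuts $q$, of the negative parts of $T_qT_a^{-1}F_0$. Then $X\ge0$ and $\|X\|=O(\lambda^L)$. For every setting, $T_q$ flips no bit with probability at least $1/2$, so $T_qX\ge X/2$. Hence (b) holds for
$$N_0=\frac{T_a^{-1}F_0+2X}{1+2\|X\|}.$$

(c) We have
$$(1-\kappa)^2F_1=\pi_{(\rho,\rho)}-\kappa\pi_{(0,\rho)}-\kappa\pi_{(\rho,0)}+\kappa^2\pi_{(0,0)}.$$
On one block, the $L$th derivative of $r\mapsto\pi_r$ has norm at most $(2B)^L$ for $r\in[0,1]$. Taking an $L$th difference with step $\rho$ gives
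$$\Big\|\pi_{(0,0)}-\sum_{j=1}^L(-1)^{j+1}\binom Lj\pi_{(0,j\rho)}\Big\|\le(2\lambda)^L.$$

Put $p=(1-\kappa)^2/(L2^{L+2})$, and substitute this sum for $\pi_{(0,0)}$ in $(1-p)F_0+pF_1$. The result is a combination of the $\pi_q$ over the settings, with coefficients that sum to one. Each cut receives at least $1/(4L)$ from $(1-p)F_0$ and at least $-1/(4L)$ from $pF_1$. So all the coefficients are nonnegative.

(d) Let $H$ be zero on the left block and a uniformly random singleton on the right. Since $1-\kappa\le B\rho'$ and $\rho'-\rho=a\rho'$,
$$G(\emptyset)=\frac{(1-\rho)^B-(1-\rho')^B}{1-\kappa}\ge a(1-\rho')^{B-1}\ge\frac a2.$$
The singletons have total weight at least $1/2$ under $G$, and at least $\lambda/2$ under $\pi_\rho$. Both inequalities follow. $\square$

**Lemma 4.** *There are absolute constants $K_0$ and $C$ for which the following holds. Let $0<p\le1/2$ and $K=pm\ge K_0$. Let $J$ be an integer with $1\le J\le K^{1/4}$, and put $s=\lfloor K/(64J)\rfloor$. Then there exist*

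- *a random set $S\subseteq[m]$,*
- *a distribution $U$ on sets $y\subseteq[m]$ that meet every possible value of $S$, and*
- *for each $y$ in the support of $U$, a set $Y(y)\subseteq y$ of size $s$,*

*such that $P=\mathbf E\,\pi_{p1_{S^c}}$ satisfies, for every $x$,*
$$\sum_{\substack{(y,i):\ i\in Y(y)\\ y\setminus\{i\}=x}}U(y)\le Cs\frac{\sqrt K}{J^2}P(x).\tag4$$

**Proof:** Put $\sigma=1/(2J)$, $z=p/(1-p)$ and $z'=z(1-\sigma)^J$. Note that $(1-\sigma)^J\ge1/2$. Under $\mu=\pi_{z'/(1+z')}$, the size of a set is binomial with mean $K'\in[K/2,K]$.

For $1\le j\le J$, let $d_j=\lceil K'\rceil+(j-1)J$. Let *window $j$* consist of the sets whose size lies in $[d_j,d_j+J)$. The windows cover $J^2$ sizes, all within $\sqrt K+1$ of $K'$. By Stirling's formula, their total $\mu$-measure is $\Omega(J^2/\sqrt K)$.

Let $\mathcal F_j$ be a list of $M_j=\lceil(1-\sigma)^{-d_j}\rceil$ sets drawn from $\pi_\sigma$, with all draws independent. Let $n_j(x)$ count the members of $\mathcal F_j$ that are disjoint from $x$. For $y$ in window $j$,
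$$\tfrac12\le\mathbf E\,n_j(y)=M_j(1-\sigma)^{|y|}\le2.\tag5$$

Define
$$\hat P(x)=z^{|x|}\prod_jn_j(x).$$
Expanding the product writes $\hat P$ as a positive combination of measures $\pi_{p1_{S^c}}$, where $S$ is the union of one member from each list. So $P=\hat P/\|\hat P\|$ has the required form. Also $\mathbf E\hat P(x)$ is proportional to $(z')^{|x|}$, so $\mathbf E\hat P(x)=\mu(x)\,\mathbf E\|\hat P\|$.

Let $y$ lie in window $j$. Say that $S'\in\mathcal F_j$ *witnesses* $i$ if $S'\cap y=\{i\}$ and $|S'\setminus y|\le2\sigma m$. Call $y$ *critical* if $n_j(y)=0$ and at least $s$ of its elements are witnessed. For critical $y$, let $Y(y)$ consist of $s$ witnessed elements, and put
$$\hat U(y)=z^{|y|}\prod_{l\ne j}n_l(y).$$
Put $\hat U=0$ elsewhere. A critical set meets every member of $\mathcal F_j$, and so it meets every value of $S$.

We claim that each $y$ in window $j$ is critical with probability $\Omega(1)$. For large $K$ we have $(1-\sigma)^{|y|}\le1/2$, so (5) gives $\Pr[n_j(y)=0]\ge e^{-4}$. Condition on this event. The members of $\mathcal F_j$ remain independent. By Markov's inequality, each witnesses a given $i\in y$ with probability $g\ge\frac12\sigma(1-\sigma)^{|y|-1}$. So $i$ is witnessed with probability at least $1-e^{-\sigma/4}\ge\sigma/8$.

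These events are pairwise negatively correlated, because $(1-2g)^{M_j}\le(1-g)^{2M_j}$. The number of witnessed elements therefore has mean at least $K/(32J)\ge2s$, and variance at most its mean. Chebyshev's inequality proves the claim.

The lists are independent, so the claim and (5) give $\mathbf E\hat U(y)=\Omega(\mathbf E\hat P(y))$ throughout the windows. Summing over $y$, we may fix lists for which
$$\|\hat U\|=\Omega(J^2/\sqrt K)\,\|\hat P\|.$$
Let $U=\hat U/\|\hat U\|$.

Finally, fix $x$ and suppose that the sum in (4) is nonempty. All its sets $y$ have size $|x|+1$, so they lie in one window $j$. Some witness $S'\in\mathcal F_j$ is disjoint from $x$ and has size at most $2\sigma m+1$. Every $y$ in the sum meets $S'$, so there are at most $2\sigma m+1$ terms.

Since $n_l(y)\le n_l(x)$ and $n_j(x)\ge1$, each term has $\hat U(y)\le z\hat P(x)$. As $(2\sigma m+1)z=O(s)$, inequality (4) follows on normalizing. $\square$

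**Proof of Theorem 3:** We may assume that $\eta\le1/10$. Put
$$L=\lceil6/\eta\rceil,\qquad\rho=n^\eta\max\{(\epsilon/n)^{1/2},(\epsilon^2/n)^{3/7}\},\qquad\nu=L\rho.$$
The bound $E_{PRA}\le2\epsilon$ of [5] settles the case of bounded $n$ and the case $\epsilon\le\rho$. So let $n$ be large and $\epsilon>\rho$, which implies $\epsilon>1/n$. We will show that $E_{PRA}\le\nu$.

*Parameters.* Take $B=\lceil n^{-\eta/2}/\rho\rceil$. Since $\rho\le n^{\eta-3/7}$, we have $\lambda=\Theta(n^{-\eta/2})$. Apply Lemma 3. For a large constant $C_1=C_1(L)$, put
$$u=C_1\epsilon/\rho,\qquad J=\lceil(\epsilon^2u)^{1/3}\rceil,\qquad m=\lceil Ju/p\rceil.$$
Then $u\ge C_1$, $J^3\le u$, and $Ju\le K=pm\le Ju+1$. So Lemma 4 applies. Also $s=\Theta(u)$, and for $C_1$ large enough, $200\epsilon\le as=O(\epsilon)$.

*The measure $N$.* Use $m$ cells and one *marker block* of $\lceil1/\rho\rceil$ bits. Let $W$ be the uniform distribution on singletons of the marker block, and note that $W\le4\pi_\rho$. For $y\in\{0,1\}^m$, let $\Phi(y)=\bigotimes_iF_{y_i}$, and extend $\Phi$ linearly to measures. Define
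$$N=W\otimes\sum_yU(y)\bigotimes_{i=1}^mN_{y_i}.$$

*The admissible vectors.* Let $q^\circ$ be $0$ on the marker block and $(a,a)$ on every cell. Let the random vector $q$ be $\rho$ on the marker block. To define it on the cells, first draw $S$ as in Lemma 4. Then, independently, give each cell in $S$ a uniformly random cut, and give each other cell a setting from the mixture in Lemma 3(c).

By Lemma 3(a) and (b), $T_{q^\circ}N$ and $T_qN$ are nonnegative. Every instance in the support of $N$ meets the marker block, so $q^\circ$ is admissible. Every $y$ in the support of $U$ contains a cell of $S$. In that cell $N_1$ places a one in both blocks, and $q$ vanishes on one of them. So $q$ is admissible too.

Replacing one cell at a time, Lemma 3 gives
$$\|T_{q^\circ}N-W\otimes\Phi U\|=O(m\lambda^L),\qquad\|\mathbf E\pi_q-\pi_\rho\otimes\Phi P\|=O(m\lambda^L).\tag6$$

*The overlap.* In the product $\Phi(y)$, split the factor of each cell in $Y(y)$ as
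$$F_1=\tfrac a4H+\big(F_1-\tfrac a4H\big),$$
and expand. By Lemma 3(d), all the terms are nonnegative. Let $A_y$ be the sum of the terms that use $\frac a4H$ at least once. Then $A_y\le\Phi(y)$. Since $\epsilon\le1/20$,
$$\|A_y\|=1-(1-a/4)^s\ge1-e^{-50\epsilon}\ge18\epsilon.$$

Lemma 3(d) also gives $\frac a4H\le\frac{aL}\lambda F_0$, and so
$$A_y\le\frac{aL}\lambda\sum_{i\in Y(y)}\Phi(y\setminus\{i\}).$$
Let $A'=W\otimes\sum_yU(y)A_y$. Then $A'\le W\otimes\Phi U$, and by (4),
$$A'\le O\Big(\frac{as\sqrt K}{\lambda J^2}\Big)\,\pi_\rho\otimes\Phi P.$$
By the choice of $J$, we have $as\sqrt K/J^2=O(\epsilon\sqrt u/J^{3/2})=O(1)$. So $A'\le\Lambda\,\pi_\rho\otimes\Phi P$ for an integer $\Lambda=O(1/\lambda)$.

*Counting bits.* The construction has $n_0=2Bm+\lceil1/\rho\rceil=O(K/(\lambda\rho))$ bits, and $K=O(u+\epsilon^{2/3}u^{4/3})$. Therefore
$$\Lambda n_0=O\Big(\frac1{\lambda^2}\Big(\frac\epsilon{\rho^2}+\frac{\epsilon^2}{\rho^{7/3}}\Big)\Big)=O(n^{1-\eta})\le n.$$

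Let $A$ be the pointwise minimum of $A'$, $T_{q^\circ}N$ and $\Lambda\mathbf E\pi_q$. By (6), and because $\Lambda m\le n$ and $\lambda^L=O(n^{-3})$,
$$\|A\|\ge18\epsilon-O(\Lambda m\lambda^L)\ge18\epsilon-O(n^{-2})>16\epsilon.$$
Lemma 2 now gives $E_{PRA}(n,\epsilon)\le L\rho$. $\square$

The first term of the maximum in Theorem 3 is the larger one exactly when $\epsilon\le n^{-1/5}$. Combining Theorems 1 and 3 with the bound of [5], we obtain the following.

**Corollary 2.** *As $n\to\infty$, uniformly for $0<\epsilon\le n^{-1/5}$,*
$$E_{PRA}(n,\epsilon)=n^{o(1)}\min\{\epsilon,\sqrt{\epsilon/n}\}.$$
*For fixed $\epsilon\le1/20$, we have $\Omega(n^{-1/2})\le E_{PRA}(n,\epsilon)\le n^{-3/7+o(1)}$.*

**Remark:** Adding further uniform noise to indistinguishable problems keeps them indistinguishable, and it does not change their spread. So for $\epsilon\le n^{-1/5}$, the spread allowed by Theorem 1 is optimal up to $n^{o(1)}$ at every overall noise level.

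## 7 Closing Thoughts

Monomials can be learned under any equal noise rate below $1/2$, but the permissible differences between rates shrink polynomially with the number of attributes. For fixed small accuracy and confidence parameters there are two separate barriers. Polynomially many examples cease to suffice at rates of order $\log n/n$. Learning remains possible, with more examples, up to rates of order at least $n^{-1/2}$.

Two questions remain. First, our bounds on $E_{PRA}$ do not meet when $\epsilon>n^{-1/5}$. For fixed $\epsilon$ the exponent lies between $3/7$ and $1/2$, and for $k$-DNF with $k\ge2$ the gap is wider. Second, step 3 of Algorithm B can be carried out by a decision procedure for the real numbers, but we give no efficient implementation. We have not determined how much product noise can be tolerated in polynomial time.

## References

[1] N. H. Bshouty, J. C. Jackson, and C. Tamon. Uniform-distribution attribute noise learnability. *Information and Computation*, 187(2):277–290, 2003.

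[2] M. Cheraghchi, E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. List learning with attribute noise. In *AISTATS*, 2021. arXiv:2006.06850.

[3] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

[4] S. E. Decatur and R. Gennaro. On learning from noisy and incomplete examples. In *COLT*, pages 353–360, 1995.

[5] S. A. Goldman and R. H. Sloan. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica*, 14:70–84, 1995.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[7] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4):807–837, 1993.

[8] G. Shackelford and D. Volper. Learning $k$-DNF with noise in the attributes. In *COLT*, pages 97–103, 1988.

[9] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.

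[10] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[11] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.
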